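# Stream-Based Active Learning with a Suggestible Annotator

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the contextual bandit model of Song and Xu, the learner lowers the cost of observing a reward by showing the annotator a confidence interval for its mean. The answer is assumed to be unaffected by this interval. We ask how much the annotator can rely on the interval before the benefit disappears. We allow her to put a weight of at most $\lambda$ on any point of the interval, and we determine the minimax regret for every $\lambda<1$ up to a factor $\log^2T$. For Lipschitz rewards in total dimension $d$, the regret is $T^{1-1/D}$, where $D$ takes three values. If $\lambda<1/2$, then $D=d+2$, as with free and unbiased feedback. If $\lambda>1/2$, then $D=d+2+1/\beta_2$, where $\beta_2$ is the exponent with which the significance level is priced. If $\lambda=1/2$, then $D=d+2+1/((d+3)\beta_2)$. We also determine the crossover between the last two rates. Above one half, sublinear regret is possible only if the learner sends an unbounded number of wrong intervals.

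## I. INTRODUCTION

Contextual bandits with Lipschitz rewards have regret of order $T^{(d+1)/(d+2)}$, up to logarithms, where $d$ is the sum of the context and arm dimensions [1][2]. In stream mining or clinical decision support, however, each reward must be bought from a human annotator, and a flat price per observation increases the order of the regret [3]. Song [4] and Song and Xu [5] proposed attaching a confidence interval to each query and paying according to its width and significance level. They showed that the cost-free order is then recovered.

This design assumes that the annotator uses the interval to save effort but is never swayed by it. Human estimates drift toward suggested values [6], and annotators who edit machine output inherit its errors [7]. Here such a drift creates a feedback loop, since the answers determine the intervals and the intervals influence the answers. We study an annotator who puts a weight of at most $\lambda$ on a point of the interval and may choose that point adversarially.

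The closest feedback model is the herding model of Xu et al. [8], where a user mixes a linear reward with a known historical rating using one fixed weight. In our model the weight and the anchor are hidden and vary over time, while the learner chooses, and pays for, the range of the anchor. Generic robustness results do not settle this problem. The guarantees under Huber contamination contain a term linear in $T$ [9]. For Lipschitz bandits with total corruption $C$, the optimal bound contains $C^{1/(d+1)}T^{d/(d+1)}$ [10], which far exceeds $\epsilon T$ when intervals of width $\epsilon$ permit $C=\lambda\epsilon T$.

We prove matching upper and lower bounds in three regimes.

- **For $\lambda<1/2$**, correct intervals can be contracted repeatedly. The guarantee of [5] therefore extends from $\lambda=0$ to this whole range.
- **For $\lambda>1/2$**, the annotator can make two different means look identical whenever the interval contains both. The learner must mix *decoy* intervals into its queries and declare their frequency in the significance level. The exponent $\beta_2$, which does not affect the rate in [5], now determines it.
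- **For $\lambda=1/2$**, correct intervals still cannot be contracted, but a mean above the interval remains detectable. The learner can search for the best arm at a much finer scale than it can estimate the other arms. This gives a third exponent.

Our algorithm borrows the partitioning and arm removal of [5]. Its decoys perform a noisy binary search [11] and resemble the sentinel tasks used to sustain annotator effort in [12]. The lower bound places the usual hidden-bump construction [1][2][13] on a coarser random background that the annotator conceals.

Section II gives the model, Section III the algorithm and Section IV the proofs. Section V evaluates the exponents, and Section VI concludes.

## II. PROBLEM FORMULATION

### A. System Model

The context space is $\mathcal X=[0,1]^{d_X}$ and the arm space is $\mathcal K=[0,1]^{d_K}$, with $d_X\ge0$, $d_K\ge1$ and $d=d_X+d_K$. All distances are in the sup norm. The horizon $T\ge2$ is known. The contexts form an arbitrary sequence fixed in advance.

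**Assumption 1.** *The expected reward $\mu:\mathcal X\times\mathcal K\to[0,1]$ is 1-Lipschitz.*

In slot $t$ the learner, which may randomize, sees $x_t$ and chooses an arm $k_t$ and a query decision $q_t\in\{0,1\}$. Write $\mu_t=\mu(x_t,k_t)$. If $q_t=1$, the learner sends an interval $[a_t,b_t]\subseteq[0,1]$ and a significance level $\delta_t\in[0,1]$. As in [5], it pays
$$c_t=c\,[(b_t-a_t)^{\beta_1}+\eta\,\delta_t^{\beta_2}],\qquad c,\eta>0,\quad \beta_1,\beta_2\ge1. \tag{1}$$
It then receives an answer $y_t\in[0,1]$. Let $\nu_t$ be the conditional mean of $y_t$ given everything that precedes it.

**Assumption 2.** *For a known $\lambda\in[0,1)$, we have $\nu_t=(1-\lambda_t)\mu_t+\lambda_tm_t$ with $\lambda_t\in[0,\lambda]$ and $m_t\in[a_t,b_t]$. Equivalently,*
$$\min\{\mu_t,(1-\lambda)\mu_t+\lambda a_t\}\le\nu_t\le\max\{\mu_t,(1-\lambda)\mu_t+\lambda b_t\}. \tag{2}$$

The annotator's choices may depend on $\mu$, the past and the current query. For example, with probability at most $\lambda$ she skips the work and makes a guess consistent with the interval. The model of [5] is the case $\lambda=0$. An *environment* consists of a context sequence, a reward function and an annotator satisfying these assumptions.

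A query *misses* if $\mu_t\notin[a_t,b_t]$. A learner is *valid* if, in every environment,
$$\mathbb E[\text{number of misses}]\le\mathbb E\sum_tq_t\delta_t. \tag{3}$$
It is *strongly valid* if $q_t$ and $\delta_t$ are determined by the context sequence and each query misses with probability at most $\delta_t$. This probability is over the answers and the learner's randomness. Our algorithm is strongly valid, while our lower bound needs only (3).

### B. Learning Regret

With $\mu^*(x)=\max_k\mu(x,k)$, the regret is
$$R(T)=\mathbb E\sum_{t=1}^T[\mu^*(x_t)-\mu_t+q_tc_t].$$
Put $\gamma=2\lambda-1$ and
$$\omega=\frac1{(d+3)\beta_2},\qquad D_1=d+2+\omega,\qquad D_2=d+2+\frac1{\beta_2}.$$
We will use the identity
$$(d+2)(1-\omega)+1/\beta_2=D_1. \tag{4}$$
We show that the optimal regret is $T\Delta_T$ up to logarithms, where
$$\Delta_T=\begin{cases}T^{-1/(d+2)},&\lambda<1/2,\\[2pt] \max\{T^{-1/D_1},\ (\gamma^{d+2}/T)^{1/D_2}\},&\lambda\ge1/2.\end{cases} \tag{5}$$

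## III. THE ALGORITHM

### A. Useful Notions

**Levels.** Level $i$ partitions both spaces into dyadic cubes of side $h_i=2^{-i}$. Its parameters are as follows.

- If $\lambda<1/2$, let $W=16/(1-2\lambda)$, $\epsilon_i=h_i$ and $V_i=h_i^{-(d+2)}$.
- If $\lambda\ge1/2$, let $W=16$. Let $\epsilon_i$ be the smallest power of two that is at least $\max\{h_i^{1/(1-\omega)},\gamma h_i\}$, and let $V_i=h_i^{-(d+2)}\epsilon_i^{-1/\beta_2}$.

In both cases $\epsilon_i\le h_i$ and $\epsilon_i/\epsilon_{i+1}\in\{2,4\}$. The last level $i^*$ is the first with $V_i\ge T$. We drop the index $i$ when the level is clear.

**Lists and Brackets.** A context cube $C$ of level $i$ holds a list of $2^{id_K}$ arm cubes of that level, possibly with repetitions. Each entry $A$ carries a *bracket* $[l_A,u_A]$, intended to contain $\mu(C\times A)$. At level 0 the only entry is $\mathcal K$, with bracket $[0,1]$.

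**Tests.** A *test of accuracy $\xi$* consists of $n(\xi)=\lceil\xi^{-2}\ln(2T)\rceil$ queries with a common arm and a common interval. Its result $\bar y$ is the average answer. To test a cube, we play its center.

### B. The Algorithm

**Algorithm 1** Active Learning with a Suggestible Annotator

1. **for** $t=1,\dots,T$ **do**
2. &emsp;Find the coarsest cube $C\ni x_t$ that has not finished its refinement. Let $i$ be its level.
3. &emsp;Let $X\subseteq C$ be the dyadic cube of side $\epsilon_i$ containing $x_t$.
4. &emsp;**if** $\lambda\ge1/2$ and $X$ has not finished its scan, perform the next query of that scan.
5. &emsp;**else if** $i<i^*$, perform the next query of the refinement of $C$.
6. &emsp;**else** exploit.

**Scan.** The scan of $X$ finds a nearly optimal arm, using the list and brackets that $C$ inherited. Its basic operation is the *sweep* of an entry $A$ under a *ceiling* $v$.

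Divide $A$ into $G=(h/\epsilon)^{d_K}$ cubes $A_1,\dots,A_G$ of side $\epsilon$, ordered so that consecutive cubes share a face. Start with $g=1$ and the *floor* $f=l_A$. While $g\le G$, test $A_g$ with accuracy $\epsilon$ and interval $[f,b]$, where $b=\max\{f,\min\{v,u_A\}\}$.

- If $\bar y>(1-\lambda)f+\lambda b+3\epsilon$, *climb*: set $f\leftarrow f+\epsilon$.
- Otherwise *pass*: record $f$ together with the center of $A_g$, then set $g\leftarrow g+1$ and $f\leftarrow\max\{f-\epsilon,l_A\}$.

Each sweep is allotted exactly $18G$ tests. Unused tests play the center of $A$ with interval $[l_A,u_A]$.

The scan shuffles the list uniformly at random and sweeps the entries in that order. Let $J=id_K$ and $s=21\epsilon/(1-\lambda)$. For $j=0,\dots,J$, batch $j$ consists of the list positions in $[2^j,2^{j+1})$. It uses the ceiling $v_j$ and declares $\delta_t=\min\{1,2^{-j}+1/T\}$. The ceilings are
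$$v_0=0,\qquad v_{j+1}=\max\{v_j,f_j^*\}+s, \tag{6}$$
where $f_j^*$ is the largest floor recorded in batches $0,\dots,j$. The *default arm* of $X$ is an arm recorded with $f_J^*$. The *default interval* is $[f_J^*,\min\{1,v_{J+1}\}]$.

**Refinement.** The cube $C$ narrows the bracket $[l,u]$ of each entry $A$ in turn.

If $\lambda<1/2$, let $m_0\ge1$ be the least integer with $(\lambda/(1-\lambda))^{m_0}\le1/4$. Repeat the following $m_0$ times. Test $A$ with accuracy $h$, interval $[l,u]$ and $\delta_t=1/T$, and update
$$[l,u]\leftarrow[l,u]\cap\Big[\frac{\bar y-\lambda u-2h}{1-\lambda},\ \frac{\bar y-\lambda l+2h}{1-\lambda}\Big]. \tag{7}$$

If $\lambda\ge1/2$, do the following twice. Test $A$ with accuracy $(1-\lambda)h$ and the decoy interval $[\zeta,\zeta]$, where $\zeta=(l+u)/2$. If $\bar y\le\zeta$, set $u\leftarrow\min\{u,\zeta+2h\}$. Otherwise set $l\leftarrow\max\{l,\zeta-2h\}$.

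Decoy tests are diluted by the factor $\ell=\lceil\epsilon^{-1/\beta_2}\rceil$. The $n$ queries of a test occupy a uniformly random subset of the next $\ell n$ refinement slots of $C$. Each other slot queries the default arm of its own cube $X$ with the default interval. All $\ell n$ slots declare $\delta_t=\min\{1,1/\ell+1/T\}$.

When all entries are done, each entry with $u_A<\max_{A'}l_{A'}$ is replaced by a copy of an entry attaining this maximum. Every entry is then split into its $2^{d_K}$ children, which keep its bracket. The children of $C$ inherit the resulting list, and unfinished scans in $C$ are abandoned.

**Exploitation.** No query is made. The algorithm plays any listed arm if $\lambda<1/2$, and the default arm of $X$ otherwise.

If an instruction cannot be carried out, for instance because a bracket is empty, the algorithm keeps its schedule and makes arbitrary choices. The lemmas below show that this does not happen when all tests are accurate.

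## IV. REGRET ANALYSIS

We use two notions.

- **Schedule.** Scans, sweeps and refinements have fixed lengths. The context sequence therefore determines the level, phase and list position of each slot, as well as $q_t$ and $\delta_t$.
- **Normal event.** This is the event that, in every test whose allotted slots end by time $T$, the result differs from the average of the corresponding $\nu_t$ by at most the accuracy of the test.

**Lemma 1.** *The normal event has probability at least $1-1/T$.*

*Proof.* Condition on the past and on the slots chosen for a test. The variables $y_t-\nu_t$ in those slots are martingale differences with ranges of length one. By the Azuma–Hoeffding inequality, the test fails with probability at most $2e^{-2n(\xi)\xi^2}\le T^{-2}$. There are at most $T$ tests. □

**Lemma 2.** *On the normal event, the list inherited by a context cube $C$ of side $h$ has the following properties.*

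*(a) Each bracket has length at most $Wh$ and contains $\mu(C\times A)$. It continues to contain this set during refinement.*

*(b) For each $x\in C$, some listed cube contains an optimal arm, and every listed arm $k$ has $\mu^*(x)-\mu(x,k)\le2Wh$.*

*Proof.* The inherited list has these properties at level 0. Assume that it has them for $C$. We first show that refinement keeps each bracket correct and reduces its length to at most $Wh/2$. Note that $\mu$ varies by at most $h$ on $C\times A$.

Suppose $\lambda<1/2$. Since $\mu_t\in[l,u]$, (2) gives, for every $z\in C\times A$,
$$(1-\lambda)\mu(z)+\lambda l-2h\le\bar y\le(1-\lambda)\mu(z)+\lambda u+2h.$$
Thus (7) is correct. It turns a length $w$ into at most $(\lambda w+4h)/(1-\lambda)$. This affine map has fixed point $Wh/4$, so after $m_0$ tests the length is at most $Wh/4+Wh/4$.

Suppose $\lambda\ge1/2$. If $\mu>\zeta+2h$ somewhere on $C\times A$, then every decoy has $\mu_t>\zeta+h$. Hence $\nu_t>\zeta+(1-\lambda)h$ and $\bar y>\zeta$. Symmetrically, if $\mu<\zeta-2h$ somewhere, then $\bar y<\zeta$. The update is therefore correct. It turns $w$ into at most $w/2+2h$, so two tests reduce $16h$ to at most $7h$.

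This proves (a) for the children. For (b), fix $x\in C$ and an entry $A^*$ containing an optimal arm. Let $l^*$ be the largest refined lower endpoint. Then $u_{A^*}\ge\mu^*(x)\ge l^*$, so $A^*$ survives. For any surviving $A$ and $k\in A$,
$$\mu^*(x)\le l^*+Wh/2\le u_A+Wh/2\le\mu(x,k)+Wh.$$
This is (b) at side $h/2$. □

**Lemma 3.** *Let $\lambda\ge1/2$. On the normal event the following hold.*

*(a) A sweep needs at most $18G$ tests. Its queries can miss only if $\sup_{X\times A}\mu>v$.*

*(b) We have $v_{j+1}\ge\sup_{X\times A}\mu$ for all entries $A$ in batches $0,\dots,j$.*

*(c) The default interval has length at most $(J+1)s$. For every $x\in X$, it contains both $\mu^*(x)$ and the mean of the default arm.*

*Proof.* Let $\underline\mu_g=\inf_{X\times A_g}\mu$. We claim that $f\le\underline\mu_g$ throughout a sweep. This holds initially by Lemma 2. A pass preserves it because $\underline\mu_{g+1}\ge\max\{\underline\mu_g-\epsilon,l_A\}$. If $\underline\mu_g<f+\epsilon$, then $\mu_t<f+2\epsilon$, so (2) and $b\ge f$ give
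$$\nu_t\le(1-\lambda)f+\lambda b+2\epsilon.$$
No climb occurs in that case. Hence climbs also preserve the claim.

In particular, $f$ stays in $[l_A,u_A]$. There are at most $G$ passes, and each lowers $f$ by at most $\epsilon$. So there are at most $G+16h/\epsilon\le17G$ climbs. If $\mu_t\le v$, then $f\le\mu_t\le\min\{v,u_A\}\le b$. This proves (a).

Since $\mu_t\ge\underline\mu_g\ge f$, (2) gives $\bar y\ge(1-\lambda)\underline\mu_g+\lambda f-\epsilon$. At a pass, it follows that
$$(1-\lambda)(\underline\mu_g-b)\le\gamma(b-f)+4\epsilon\le16\gamma h+4\epsilon\le20\epsilon. \tag{8}$$
Therefore $\sup_{X\times A_g}\mu\le b+s\le\max\{f,v\}+s$. Together with (6), this proves (b).

Induction in (6) gives $v_{j+1}\le f_j^*+(j+1)s$. The mean of the default arm is at least $f_J^*$, by the claim. By (b) and Lemma 2(b), $\mu^*(x)\le v_{J+1}$. This proves (c). □

At $\lambda=1/2$ the width $b-f$ drops out of (8). This is why wide intervals suffice for a precise search.

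**Theorem 1.** *Algorithm 1 is strongly valid, and in every environment*
$$R(T)=O(T\Delta_T\log^2T).$$
*The constant depends on $\lambda$, the dimensions and the cost parameters. For each $\bar\lambda<1$, it is uniform over $\lambda\in[1/2,\bar\lambda]$.*

*Proof.* We begin with validity. On the normal event, brackets and default intervals never miss. A given refinement slot is a decoy with probability $1/\ell$.

Consider a scan query in batch $j\ge1$. By Lemma 3, it can miss on the normal event only if $\sup_{X\times A}\mu$ for its entry strictly exceeds the corresponding values at the first $2^j-1$ positions. The shuffle is drawn after the list is fixed, so these $2^j$ values are exchangeable. This event therefore has probability at most $2^{-j}$. Batch 0 declares $\delta_t=1$. Adding the probability $1/T$ from Lemma 1 proves strong validity.

For the regret, note that $(b_t-a_t)^{\beta_1}\le b_t-a_t$ and $(p+1/T)^{\beta_2}\le2^{\beta_2}(p^{\beta_2}+1/T)$. The terms $1/T$ and the failure of the normal event thus contribute $O(1)$ in total. We show that the remaining regret of all query slots at level $i$ is
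$$O(\epsilon_iV_i\log^2T). \tag{9}$$
If $\lambda<1/2$, the level has $O(h^{-(d+2)}\log T)$ such slots. Each costs $O(h)$ by Lemma 2, so (9) follows.

If $\lambda\ge1/2$, then $J=O(\log T)$, and there are four contributions.

1. Scans use $O(\epsilon^{-(d+2)}\log T)$ slots. Each loses $O(h)$ in reward and in the charge for width.
2. The charges for significance in one scan are of order $G\,n(\epsilon)\sum_{j\le J}2^j2^{-j\beta_2}$. There are at most $\epsilon^{-d_X}$ scans and $G\le h\epsilon^{-d_K}$. These charges total $O(h\epsilon^{-(d+2)}\log^2T)$.
3. There are $O(h^{-(d+2)}\log T)$ decoys. Each loses $O(h)$ in reward and has width zero.
4. There are $O(V_i\log T)$ refinement slots. Each pays $O(\ell^{-\beta_2})=O(\epsilon)$ for significance. Each one that is not a decoy loses $O(\epsilon\log T)$ in reward and width, by Lemma 3(c).

The first three contributions are $O(h\epsilon^{-(d+2)}\log^2T)$. Since $h\le\epsilon^{1-\omega}$, we have $h^{d+3}\le\epsilon^{d+3-1/\beta_2}$, which says that $h\epsilon^{-(d+2)}\le\epsilon V_i$. This proves (9).

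The quantity $\epsilon_iV_i$ at least doubles at each level, and $V_{i^*}\le2^{d+4}T$. An exploitation slot loses $O(\epsilon_{i^*}\log T)$. Hence $R(T)=O(T\epsilon_{i^*}\log^2T)$.

Finally, we use $T\le V_{i^*}$. For $\lambda<1/2$ it gives $\epsilon_{i^*}\le\Delta_T$. For $\lambda\ge1/2$, at the last level either $\epsilon\le2h^{1/(1-\omega)}$ or $\epsilon\le2\gamma h$. In the first case, (4) gives $T\le2^{d+2}\epsilon^{-D_1}$. In the second, $T\le(2\gamma)^{d+2}\epsilon^{-D_2}$. Either way, $\epsilon_{i^*}=O(\Delta_T)$. □

For the lower bound, fix a valid learner and let $R$ be its worst-case regret. We construct a random environment with independent uniform contexts. From now on, $h$ and $\epsilon$ are powers of two with
$$4\epsilon\le h\le1/8,\qquad\epsilon\le2^{-8},\qquad\text{and }\epsilon\le\gamma h\text{ if }\lambda>1/2. \tag{10}$$
The *core* of a cube is the concentric cube of half the side. Shared boundaries are assigned by a fixed rule.

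- **Background.** Partition $\mathcal X\times\mathcal K$ into dyadic cubes $Q$ of side $8h$, with independent uniform signs $\sigma_Q$. On $Q$ let $\phi(z)=\min\{h,\frac12\operatorname{dist}(z,\partial Q)\}$, which equals $h$ on the core. If $\lambda<1/2$, take $\phi\equiv0$ instead.
- **Bumps.** A *site* is a dyadic cube $S=X\times A$ of side $8\epsilon$ in the core of some $Q$. The sites form a product family, with $(16\epsilon)^{-d_X}$ choices of $X$ and $N=(16\epsilon)^{-d_K}\ge16$ choices of $A$. Independently for each $X$, let $\theta_X=\emptyset$ with probability $1/2$, and otherwise let $\theta_X$ be a uniform choice of $A$. Put $\psi(z)=\min\{\epsilon,\frac12\operatorname{dist}(z,\partial S)\}$ on each site $S=X\times\theta_X$, and $\psi=0$ elsewhere.
- **Rewards.** On $Q$ let $\mu=\frac12+\sigma_Q\phi+\psi$. Each of the last two terms is globally $\frac12$-Lipschitz, so Assumption 1 holds.
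- **Annotator.** Answers are Bernoulli. If the interval is $[0,1]$, then $\nu_t=\mu_t$. Otherwise $\nu_t$ is the point of the range (2) nearest to a *target*. The target is $\frac12+\psi(x_t,k_t)$ if $\lambda\le1/2$, and $\frac12$ if $\lambda>1/2$.

The mean $\nu_t$ lies between the target and $\mu_t$, so $|\nu_t-\frac12|\le2h\le\frac14$. Given $\theta$, call a query *revealing* if its interval is $[0,1]$ or omits one of the two values $\frac12+\psi\pm\phi$ at the queried point.

**Lemma 4.** *(a) For a query that is not revealing, $\nu_t$ does not depend on the signs.*

*(b) Suppose $\theta_X=\emptyset$. Adding a bump at $S=X\times A$ affects $\nu_t$ only for queries in $S$. If $\lambda\le1/2$, the change is at most $\epsilon$. If $\lambda>1/2$, the change is at most $4h$, and it is zero unless the query was revealing before the addition.*

*Proof.* If $\lambda<1/2$, then $\nu_t=\mu_t$ and both parts are immediate.

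If $\lambda=1/2$, the target is the midpoint of the two possible means. It satisfies (2) when the interval contains both, which gives (a). Adding a bump moves $\mu_t$, the target and both endpoints of (2) by at most $\epsilon$, which gives (b).

If $\lambda>1/2$, then $0\le\psi\le\gamma\phi$ everywhere by (10). Suppose that $a_t\le\frac12+\psi-\phi$ and $b_t\ge\frac12+\phi$. For the positive sign, $\mu_t\ge\frac12$ and
$$(1-\lambda)\mu_t+\lambda a_t\le\tfrac12+\psi-\gamma\phi\le\tfrac12.$$
For the negative sign, $\mu_t\le\frac12$ and $(1-\lambda)\mu_t+\lambda b_t\ge\frac12+\gamma\phi\ge\frac12$. So the target $\frac12$ satisfies (2) for both signs. A non-revealing query meets these conditions on $a_t$ and $b_t$, and it still meets them after a bump is added. The bound $4h$ follows from $|\nu_t-\frac12|\le2h$. □

Let $H_t$ be the history through slot $t$, including the learner's entire random seed. Define
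$$p_Q(t)=\Pr(\sigma_Q=+1\mid\theta,H_t),\qquad\tau_Q=\inf\{t:p_Q(t)\notin[\tfrac14,\tfrac34]\}.$$
A query in $Q$ at time $t$ is *open* if $t\le\tau_Q$. Let $M$ count the open revealing queries, and let $L$ count the open queries that lie in sites. Let $\rho$ be the average of $\Pr(\tau_Q\le T)$ over all $Q$.

**Lemma 5.** *If $\lambda\ge1/2$, then*
$$\mathbb EM\le4T\Big(\frac R{c\eta T}\Big)^{1/\beta_2}+\frac Rc,\qquad\mathbb EL\le\frac{6R}h,\qquad\rho\le256h^2(8h)^d\,\mathbb EM.$$

*Proof.* Given $\theta$, $H_{t-1}$ and $x_t$, each sign has probability at least $1/4$ at an open query. An open revealing query with an interval other than $[0,1]$ therefore misses with conditional probability at least $1/4$. By (1), (3) and Jensen's inequality, the expected number of misses is at most $T(R/(c\eta T))^{1/\beta_2}$. Each query with interval $[0,1]$ costs at least $c$. This gives the first bound.

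At a site with negative sign, $\mu_t\le\frac12-\frac34h$, whereas $\mu^*(x_t)\ge\mu(x_t,0)=\frac12$. Hence $R\ge\frac3{16}h\,\mathbb EL$, which gives the second bound.

Given $\theta$, the likelihood factorizes over the cubes $Q$. By Lemma 4(a), the martingale $p_Q$ moves only at revealing queries in $Q$. The two likelihoods of an answer are at least $1/4$ and differ by at most $4h$, so Bayes' rule bounds each move by $4h$. By orthogonality of martingale increments,
$$\tfrac1{16}\sum_Q\Pr(\tau_Q\le T)\le\sum_Q\mathbb E\big(p_Q(\tau_Q\wedge T)-\tfrac12\big)^2\le16h^2\,\mathbb EM.$$
There are $(8h)^{-d}$ cubes, and the third bound follows. □

Put $Z=\epsilon^2L$ if $\lambda\le1/2$, and $Z=16h^2M$ if $\lambda>1/2$.

**Lemma 6.** *If $\rho\le1/32$ and $(16\epsilon)^d\,\mathbb EZ\le2^{-9}$, then $R\ge4^{-d_X}\epsilon T/8$.*

*Proof.* For a site $S=X\times A\subset Q$, let $X^\circ$ be the core of $X$, and let $Z_S$ be the part of $Z$ due to queries in $S$. Define
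$$F_S=\frac1T\sum_{t=1}^T\Pr(k_t\in A\mid H_{t-1},\,x_t\in X^\circ).$$
This is the same function of the history for all $\sigma$ and $\theta$, and $\sum_AF_{X\times A}\le1$.

Fix $\sigma$ and $\theta$ with $\theta_X=\emptyset$. Let $P$ be the law of the history, and let $P'$ be its law after a bump is added at $S$. Under both laws, compute $\tau=\tau_Q$ by the rule for the original $\theta$. It is then a stopping time of the history.

Bernoulli laws with means $\nu,\nu'\in[\frac14,\frac34]$ have Kullback–Leibler divergence at most $\frac{16}3(\nu-\nu')^2$. By the chain rule and Lemma 4(b), the laws of $H_{\tau\wedge T}$ satisfy $\mathrm{KL}(P\|P')\le\frac{16}3\mathbb E_PZ_S$. The variable $\max\{F_S,\mathbf 1\{\tau\le T\}\}$ lies in $[0,1]$ and is a function of $H_{\tau\wedge T}$. Applying Pinsker's inequality to it gives
$$\mathbb E_{P'}F_S\le\mathbb E_PF_S+P(\tau\le T)+\sqrt{\tfrac83\mathbb E_PZ_S}.$$
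Average over $\sigma$ and the other coordinates of $\theta$. Conditioning on $\theta_X=\emptyset$ at most doubles the mean of a nonnegative variable, so
$$\mathbb E[F_S\mid\theta_X=A]\le\mathbb E[F_S\mid\theta_X=\emptyset]+2\Pr(\tau_Q\le T)+\sqrt{\tfrac{16}3\mathbb EZ_S}.$$
Let $\bar F$ be the average of the left side over the $(16\epsilon)^{-d}$ sites. Every $Q$ contains equally many sites, so
$$\bar F\le\frac1N+2\rho+\sqrt{\tfrac{16}3(16\epsilon)^d\,\mathbb EZ}\le\frac1{16}+\frac1{16}+\frac18=\frac14.$$

If $\theta_X=A$, $\sigma_Q=+1$ and $x_t\in X^\circ$, then any arm outside $A$ loses at least $\epsilon$. The sets $X^\circ$ have total volume $4^{-d_X}$. Therefore
$$R\ge\sum_{X,A}\frac{\epsilon T|X^\circ|}{2N}\,\mathbb E\big[\mathbf 1\{\sigma_Q=+1\}(1-F_S)\mid\theta_X=A\big]\ge\frac{4^{-d_X}\epsilon T}2\Big(\frac12-\bar F\Big).$$
The claim follows. □

**Theorem 2.** *Every valid learner has worst-case regret $\Omega(T\Delta_T)$, with a constant independent of $\lambda$. The bound is attained by annotators who are unbiased whenever the interval is $[0,1]$.*

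*Proof.* In each case below, we specify a rate $\Delta\le1$ and let $\epsilon$ be the largest power of two not exceeding $\alpha\Delta$, for a small constant $\alpha>0$. We may assume $R<\epsilon T$. For $\lambda\ge1/2$, Lemma 5 then gives
$$\mathbb EM=O(T\epsilon^{1/\beta_2}),\qquad\mathbb EL\le6\epsilon T/h,\qquad\rho=O(h^{d+2}\,\mathbb EM).$$
The implied constants do not depend on $\alpha$ or $\lambda$. By Lemma 6, it suffices to check (10) and to show that $\rho$ and $\epsilon^d\,\mathbb EZ$ are $O(\alpha)$.

*Case $\lambda<1/2$.* Take $\Delta=T^{-1/(d+2)}$ and $h=1/8$. The signs have no effect, so $\rho=0$. Also $\epsilon^d\,\mathbb EZ\le T\epsilon^{d+2}\le\alpha^{d+2}$.

*Case $\lambda=1/2$.* Take $\Delta=T^{-1/D_1}$ and a power of two $h\in[4\epsilon^{1-\omega},8\epsilon^{1-\omega})$. Then (10) holds for small $\alpha$. By (4), $\rho=O(T\epsilon^{D_1})$. Moreover,
$$\epsilon^d\,\mathbb EZ\le6T\epsilon^{d+3}/h\le2T\epsilon^{D_1}.$$
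Both quantities are $O(\alpha^{D_1})$.

*Case $\lambda>1/2$.* Every environment allowed at $1/2$ is allowed at $\lambda$, so the previous case gives the first term in (5). It remains to treat $\Delta=(\gamma^{d+2}/T)^{1/D_2}$ when $\Delta\ge T^{-1/D_1}$. In this case $(\Delta/\gamma)^{d+2}=1/(T\Delta^{1/\beta_2})\le1$.

Take a power of two $h\in[4\epsilon/\gamma,8\epsilon/\gamma)$. Then $h\le8\alpha$, so (10) holds for small $\alpha$. Both $\rho$ and $\epsilon^d\,\mathbb EZ$ are
$$O(h^{d+2}\,\mathbb EM)=O(T\epsilon^{D_2}/\gamma^{d+2})=O(\alpha^{D_2}).\qquad\square$$

The same construction shows that wrong intervals are necessary.

**Corollary 1.** *Fix $\lambda>1/2$. A learner with at most $B$ expected misses in every environment has worst-case regret $\Omega(T(1+B)^{-1/(d+2)})$.*

*Proof.* Remove the special treatment of $[0,1]$ from the annotator and from the definition of a revealing query. The proofs of Lemmas 4–6 are unchanged, except that now $\mathbb EM\le4B$. Take $\Delta=\gamma(1+B)^{-1/(d+2)}$, and choose $\epsilon$ and $h$ as in the last case above. Then (10) holds and $h^{d+2}\,\mathbb EM=O(\alpha^{d+2})$, so Lemma 6 applies. □

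In particular, suppose that a learner's significance levels have a bounded sum, as they do in [5]. For $\lambda>1/2$, it either violates (3) or has linear regret.

## V. NUMERICAL RESULTS

Table I evaluates the optimal exponent of $T$ given by Theorems 1 and 2. No simulation is involved. The case $d=4$ is that of the experiments in [5].

**Table I. Optimal regret exponents for fixed $\lambda$.**

| $d$ | $\beta_2$ | $\lambda<1/2$ | $\lambda=1/2$ | $1/2<\lambda<1$ |
|---|---|---|---|---|
| 1 | 1 | 2/3 | 9/13 | 3/4 |
| 1 | 2 | 2/3 | 17/25 | 5/7 |
| 4 | 1 | 5/6 | 36/43 | 6/7 |
| 4 | 2 | 5/6 | 71/85 | 11/13 |

No exponent depends on $\beta_1$, so a steeper discount for narrow intervals cannot compensate for a suggestible annotator. For $\beta_2=1$ and $\lambda>1/2$, the rate is $T^{(d+2)/(d+3)}$. This is the order obtained by discretizing the flat-price bound of [3], so the entire gain in the exponent is lost. By (5), the middle rate holds throughout the window $0\le2\lambda-1\le T^{-\omega/D_1}$.

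## VI. CONCLUSIONS

Sending prior information preserves the cost-free regret order exactly when the annotator's weight on it is bounded below one half. At one half and above, the optimal rate is set by the price of the significance level, and it is attained with decoys whose frequency is declared. The bounds match up to a factor $\log^2T$ for every fixed $\lambda<1$, and uniformly as $\lambda$ decreases to $1/2$. We have not determined the logarithmic factor, the crossover as $\lambda$ increases to $1/2$, or the cost of not knowing $\lambda$.

## REFERENCES

[1] T. Lu, D. Pál, and M. Pál, "Contextual multi-armed bandits," in *AISTATS*, 2010.

[2] A. Slivkins, "Contextual bandits with similarity information," *Journal of Machine Learning Research*, vol. 15, pp. 2533–2568, 2014.

[3] Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori, "Prediction with limited advice and multiarmed bandits with paid observations," in *ICML*, 2014.

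[4] L. Song, "Stream-based online active learning in a contextual multi-armed bandit framework," arXiv:1607.03182, 2016.

[5] L. Song and J. Xu, "A contextual bandit approach for stream-based active learning," arXiv:1701.06725, 2017.

[6] A. Tversky and D. Kahneman, "Judgment under uncertainty: Heuristics and biases," *Science*, vol. 185, pp. 1124–1131, 1974.

[7] Y. Berzak, Y. Huang, A. Barbu, A. Korhonen, and B. Katz, "Anchoring and agreement in syntactic annotations," in *EMNLP*, 2016.

[8] L. Xu, L. Wang, H. Xie, and M. Zhou, "Contextual bandit with herding effects: Algorithms and recommendation applications," arXiv:2408.14432, 2024.

[9] S. Chen, F. Koehler, A. Moitra, and M. Yau, "Online and distribution-free robustness: Regression and contextual bandits with Huber contamination," arXiv:2010.04157, 2020.

[10] Y. Kang, C.-J. Hsieh, and T. C. M. Lee, "Robust Lipschitz bandits to adversarial corruptions," arXiv:2305.18543, 2023.

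[11] R. M. Karp and R. Kleinberg, "Noisy binary search and its applications," in *SODA*, 2007.

[12] Q. Yin, Z. Su, and S. Li, "Overcoming the incentive collapse paradox," arXiv:2603.27049, 2026.

[13] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM Journal on Computing*, vol. 32, no. 1, pp. 48–77, 2002.
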